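\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\LARGE A Sharp Logarithmic Delay Law for Decentralized Coarse-Grained Message Ferrying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much delay robotic message ferrying incurs when its central scheduler is removed or sees only part of the network. There are $K$ source-sink pairs and $\lfloor 2\theta K\rfloor$ robots, each making one contact per epoch. Traffic varies arbitrarily, with bounded bursts, within a fraction $\rho<1$ of the capacity region. At most $c$ devices may be at one place at a time, and a controller may poll $B\ge 0$ devices per epoch. For fixed $\theta<1$, $\rho$ and $c$, and for $B=o(K)$, we prove that the best worst-case delay of a deterministic policy is
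\[
\big((1-\theta/\rho)^+ +o(1)\big)\log_c\frac{K}{B+1}
\]
epochs. A decentralized backpressure algorithm comes within any fixed margin of the leading constant, and keeps the mean delay bounded independently of $K$. For $B=0$, with shared random bits and a probability $\delta\to0$ of missing a deadline, the same law holds with $\min\{K,\ln(1/\delta)\}$ in place of $K$. Thus the whole capacity region can be served without a control plane, but above load $\theta$ a bounded deterministic delay guarantee requires polling a constant fraction of the network in every epoch.
\end{abstract}

\section{Introduction}

Grossglauser and Tse~\cite{gt} showed that mobile relays can give each flow of a large wireless network constant throughput, provided long delays are tolerated. Message ferries, whose motion is planned for the purpose~\cite{zaz}, offer a way to shorten these delays. Wang, Gasparri and Krishnamachari~\cite{wgk} found the capacity region of a fleet of robotic ferries and gave a coarse-grained backpressure algorithm for it. They observed that a fleet proportional to the number of flows yields constant throughput with bounded delay. Their scheduler, however, reads every queue in the network in every epoch. They closed by asking for decentralized scheduling, and for a way to serve the whole region without inefficiency in delay.

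This paper finds the optimal delay of decentralized scheduling in their epoch-based model. There are $K$ flows and about $2\theta K$ robots, and the arrival rates are unknown and may change at any time. Information spreads when devices meet, at most $c$ at a time. We also allow a controller that polls $B$ devices per epoch. The case $B=0$ is full decentralization, and a controller that polls every device is the scheduler of~\cite{wgk}.

Our main result is that, at a fixed load $\rho<1$, the optimal worst-case delay of deterministic policies satisfies
\begin{equation}\label{eq:law}
D^*=\Big(\big(1-\tfrac{\theta}{\rho}\big)^+ +o(1)\Big)\log_c\frac{K}{B+1}
\end{equation}
as $K/(B+1)\to\infty$. The lower bound holds even if memory, computation and control messages are unlimited. It shows that for a logarithmic number of epochs some flow must be served as badly as if every source were active.

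For the upper bound, robots run backpressure inside small cells that are regrouped periodically. The weights are clipped, so that every long queue receives almost its fair share. A small reserve fleet, directed by gossip, relieves the few queues that stay long. This algorithm approaches the constant in~\eqref{eq:law} and has mean delay bounded independently of $K$. We then find the corresponding law for randomized policies with $B=0$. Finally, we show that for $\rho>\theta$ and $B=o(K)$ the worst-case delay of deterministic policies remains unbounded when robots may contend for nodes under a fixed priority order.

\section{Problem Formulation}

Flow $i\in\{1,\dots,K\}$ has a static source $src(i)$ and a static sink $sink(i)$. There are $N=\lfloor 2\theta K\rfloor$ robots, where $0<\theta<1$. Sources and sinks are \emph{nodes}, and nodes and robots are \emph{devices}. A \emph{place} is a node or one of an unlimited supply of empty meeting points.

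Time is divided into epochs, and a robot can reach any place within an epoch. As in the stability analysis of~\cite{wgk}, transmission during travel is ignored, and a contact can move $R_{\max}(T-d/v)$ data. Here $R_{\max}$ is the radio rate, $T$ the epoch duration, $d$ the diameter and $v$ the velocity. We take this amount as our unit. Data is a fluid, and a \emph{bit} means an infinitesimal piece of it.

Fix integers $c\ge2$ and $B\ge0$. Epoch $t=1,2,\dots$ has four steps.
\begin{enumerate}
\item An amount $a_i(t)\ge0$ arrives at $src(i)$ and is seen only there.
\item Each robot chooses a place and goes to it. At most $c$ devices, counting the node if there is one, may be at a place. We call this the \emph{crowd limit}.
\item Devices at the same place may share all that they know. At a node, one robot may collect or deliver up to one unit of that node's flow.
\item A controller selects up to $B$ devices, learns all that they know, and broadcasts it to every device.
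\end{enumerate}
For $c=2$ the crowd limit is the constraint of~\cite{wgk} that no node is allocated two robots. The policy, the identities and locations of the devices at the start, and the clock are common knowledge. Every decision of a device is a function of its \emph{view}, meaning all that it has learned so far. The controller's view is called the \emph{transcript}. All queues start empty.

The closure of the capacity region of this model~\cite{wgk} is
\[
\Lambda=\Big\{\lambda\ \Big|\ 0\le\lambda_i\le1\ \forall i,\ \ \textstyle\sum_i\lambda_i\le N/2\Big\}.
\]
Fix a load $0<\rho<1$ and a burst allowance $\sigma\ge0$. In the manner of adversarial queueing theory~\cite{aqt}, traffic is \emph{admissible} if
\[
\textstyle\sum_{t\in I}a(t)\in(\rho|I|+\sigma)\Lambda
\]
for every interval $I$ of epochs. A policy is \emph{valid} if it respects the crowd limit on all admissible traffic. Its actions on views that admissible traffic cannot produce may be fixed arbitrarily.

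The delay of a bit is its delivery epoch minus its arrival epoch. Let $D^*$ be the least $D$ such that some valid deterministic policy gives every bit of every admissible traffic a delay of at most $D$. The parameters $\theta,\rho,\sigma,c$ are held fixed in all asymptotic statements.

A \emph{trip} for flow $i$ is a collection at $src(i)$ followed by a delivery at $sink(i)$ in the next epoch. A \emph{shuttle} is a pair of robots that take turns, so that it starts one trip per epoch. If no flow has two trips starting in the same epoch, then no node receives two robots.

\begin{remark}\label{rem:easy}
For large $K$, $D^*$ is bounded in two simple cases. If $\rho<\theta$, let $\lfloor N/2\rfloor$ shuttles serve the flows in a fixed cyclic order. Each flow then gets at least $\rho|I|-1$ trips in every interval $I$.

If $B=\Omega(K)$, use frames of a large constant length $F\ge K/B$. Poll the arrivals of each frame during the next one, and serve them in the one after. Each flow needs at most $F$ trips, and the total is at most $(\rho F+\sigma)N/2+K\le F\lfloor N/2\rfloor$. List the trips flow by flow and start the $j$th in epoch $j\bmod F$ of the frame. This is a form of McNaughton's wrap-around rule~\cite{mcn}.
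\end{remark}

\section{Converse Analysis}

For an \emph{input} $x\in\{0,1\}^K$, consider the constant-rate traffic $a_i(t)=\rho x_i$. It is admissible whenever the number $|x|$ of ones is at most $N/2$. We show that a valid policy must also behave well, for some time, on inputs that are far from admissible. The tool is the polynomial degree method for exclusive-write parallel computation of Dietzfelbinger, Kuty{\l}owski and Reischuk~\cite{dkr}, which refined the bound of Cook, Dwork and Reischuk~\cite{cdr}.

\begin{lemma}\label{lem:poly}
Let $f$ be a real polynomial of degree at most $k$ that is not identically zero on $\{0,1\}^K$.
\begin{itemize}
\item[(a)] $f(x)\neq0$ for some $x$ with $|x|\le k$.
\item[(b)] If the $x_i$ are independent and equal $1$ with probability $p\le1/2$, then $\Pr[f(x)\ne0]\ge p^k$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $f$ in multilinear form. For (a), take an inclusion-minimal monomial with nonzero coefficient and set exactly its variables to $1$. For (b), take an inclusion-maximal one. However the other variables are set, its coefficient is unchanged. So some setting of its own variables makes $f$ nonzero, and this setting has probability at least $p^k$.
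\end{IEEEproof}

Say that a function $V$ of the input has \emph{degree at most $k$ on} $X\subseteq\{0,1\}^K$ if, for each value $u$, the indicator $\one[V=u]$ agrees on $X$ with a polynomial of degree at most $k$. Applying a function to $V$ does not raise its degree. The degree of a tuple is at most the sum of the degrees of its entries. For a transcript $\pi$, let $X_\pi$ be the set of inputs that produce it.

\begin{lemma}\label{lem:degree}
Fix a valid deterministic policy, and let
\begin{equation}\label{eq:t}
(2B+c+1)\,c^t\le N/2 .
\end{equation}
Then the crowd limit holds in the first $t$ epochs on \emph{every} input. Moreover, for each transcript $\pi$ of these epochs, $\one_{X_\pi}$ is a polynomial of degree at most $2Bc^t$, and every device's view after epoch $t$ has degree at most $c^t$ on $X_\pi$.
\end{lemma}
\begin{IEEEproof}
Include $x_i$ in the view of $src(i)$ from the start, so that arrivals add no information. The claim then holds for $t=0$. Assume it for $t-1$, put $k=c^{t-1}$, and fix a transcript $\pi$ of $t-1$ epochs.

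Fix a place, and let $r$ be the number of robots it may hold: $r=c-1$ at a node and $r=c$ elsewhere. Let $I_j(x)$ indicate that robot $j$ goes there in epoch $t$. It has degree at most $k$ on $X_\pi$. For any set $A$ of $r+1$ robots,
\[
\one_{X_\pi}\prod_{j\in A}I_j
\]
is a polynomial of degree at most $(2B+c+1)k\le N/2$. By validity it vanishes whenever $|x|\le N/2$, so by Lemma~\ref{lem:poly}(a) it vanishes everywhere. This proves the crowd limit in epoch $t$.

The \emph{record} of the place consists of the set $A$ of robots present, their views $u_j$, and the view of the node if there is one. Apart from a factor for the node, the indicator of a possible record is
\[
\prod_{j\in A}\one[\text{$j$ has view }u_j]\ \prod_{j\notin A}(1-I_j).
\]
Expand the second product. The view $u_j$ sends robot $j$ to this place, so every term that involves more than $r$ robots vanishes on $X_\pi$. Hence the record, including the node's view, has degree at most $ck$ on $X_\pi$.

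A device's view after the meetings specifies the place it was at, and is a function of the record of that place. Each of its indicators is therefore a sum of record indicators, and it has degree at most $ck$ on $X_\pi$.

The polled devices are determined by $\pi$, and the tuple of their views has degree at most $Bck$ on $X_\pi$. For each extension $\pi'$ of $\pi$, multiplying by $\one_{X_\pi}$ shows that $\one_{X_{\pi'}}$ has degree at most $2Bk+Bck\le2Bck$. The broadcast is constant on $X_{\pi'}$, so it raises no degree there.
\end{IEEEproof}

We can now prove the lower bound in~\eqref{eq:law}.

\begin{theorem}\label{thm:lower}
If $\rho>\theta$, then for all $N\ge1$, $B\ge0$ and $c\ge2$,
\[
D^*\ \ge\ \Big(1-\frac{\theta}{\rho}\Big)\Big\lfloor\log_c\frac{N}{4B+2c+2}\Big\rfloor .
\]
\end{theorem}
\begin{IEEEproof}
Let $t$ be the integer part in the statement. We may assume $t\ge1$, and then~\eqref{eq:t} holds. Run a valid policy with delay guarantee $D$ for $t$ epochs on the all-ones input, which Lemma~\ref{lem:degree} allows. Let $\pi$ be the transcript.

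Each delivered bit is transferred twice, and each robot transfers at most one unit per epoch. So at most $Nt/2\le\theta Kt$ data is delivered, and some sink $i$ receives at most $\theta t$. Consider the event
\[
x\in X_\pi,\quad x_i=1,\quad sink(i)\text{ has received at most }\theta t .
\]
It holds on the all-ones input. Its last condition is a function of the sink's view, so its indicator has degree at most $2Bc^t+1+c^t\le N/2$. By Lemma~\ref{lem:poly}(a) it also holds on an admissible input. On that input the arrivals of the first $t-D$ epochs have been delivered, so $\rho(t-D)\le\theta t$.
\end{IEEEproof}

\begin{remark}
This is not only a start-up effect. After any fixed admissible history all views are constants, and the same proof applies to the data that arrives from then on.
\end{remark}

\section{Decentralized Backpressure Control}\label{sec:alg}

One could gossip all the queue lengths and run a central policy on the stale information. Every bit would then wait for the gossip, which takes about $\log_cK$ epochs when $B=0$. The algorithm below serves almost all data from local information, and uses gossip only for the exceptions.

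\subsection{Rotating Cells}

Fix $0<\xi<\theta/4$ so small that
\begin{equation}\label{eq:xi}
\theta-3\xi>(\rho+\xi)\theta .
\end{equation}
In particular $\rho+\xi<1$. From now on, constants may also depend on $\xi$. Choose an integer $J\ge12/(\theta\xi^2)$ such that $G=16^{J-1}\ge1/\xi$, and put
\[
g=\lfloor(\theta-\xi)G\rfloor,\qquad \beta=g/G\in[\theta-2\xi,\ \theta-\xi].
\]
Since $\beta\ge\theta/2$, we have $6/(\beta J)\le\xi^2$. Add dummy flows without traffic to bring the number of flows to $K'=G\lceil K/G\rceil$.

The cells come from walks on an expander, a sampling device that goes back to~\cite{aks}. We use the following consequence of Friedman's theorem~\cite{fri}. For every sufficiently large number of vertices there is a $16$-regular graph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-1/2,1/2]$.

\begin{lemma}\label{lem:cells}
For large $K$ there are partitions $\mathcal P_1,\dots,\mathcal P_J$ of the $K'$ flows into cells of size $G$ such that every set $S$ of flows satisfies
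\[
\frac1J\sum_{j=1}^J\sum_{C\in\mathcal P_j}\min\{|S\cap C|,g\}\ \ge\ \min\{|S|,\beta K'\}-\xi|S| .
\]
\end{lemma}
\begin{IEEEproof}
Take such a graph on $K'/G$ vertices, and identify the flows with its $K'$ walks $(v_1,\dots,v_J)$. Let $\mathcal P_j$ group the walks by $v_j$.

For a uniformly random walk, put $p=|S|/K'$ and $u_j=\E[\one_S-p\mid v_j]$. Each $u_j$ has mean zero, so in the $L^2$ norm $|\E u_ju_k|\le2^{-|j-k|}\|u_j\|\|u_k\|$. With $U=\sum_j\|u_j\|^2$, this gives $\|\sum_ju_j\|^2\le3U$. Therefore
\[
U=\E\Big[(\one_S-p)\sum_ju_j\Big]\le\sqrt{3pU},
\]
and $U\le3p$. The left side of the claim, divided by $K'$, is the average over $j$ of $\E\min\{p+u_j,\beta\}$.

If $p\ge\beta/2$, this average is at least $\min\{p,\beta\}-\sqrt{3p/J}$, and $\sqrt{3p/J}\le p\sqrt{6/(\beta J)}\le\xi p$. If $p<\beta/2$, then $(p+u_j-\beta)^+\le2u_j^2/\beta$, so the average is at least $p-6p/(\beta J)\ge p-\xi p$.
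\end{IEEEproof}

\subsection{The Algorithm}

The robots have three roles.
\begin{itemize}
\item There are $K'/G$ \emph{teams} of $g$ shuttles. Each team is responsible for one cell of each partition, and each cell has one team.
\item There are $P=bc^m$ \emph{couriers}, where $b=\max\{B,1\}$ and $m$ is the largest integer with $3bc^m\le\xi K$. They form $b$ cubes, each indexed by $\{1,\dots,c\}^m$. Each flow is assigned to one courier, as evenly as possible.
\item Each courier has one \emph{relief shuttle}.
\end{itemize}
This takes $2\beta K'+3P\le2\theta K-\xi K+2G\le N$ robots when $K$ is large. A robot with nothing to do waits at a private meeting point. Note that $P>\xi K/(3c)$, so each courier has a bounded number of flows. Also $m\le\log_c(K/(B+1))$, and $m\to\infty$ as $K/(B+1)\to\infty$.

Time is divided into frames $n=0,1,\dots$ of $F$ epochs. A frame consists of a control phase, a data phase of $M=JL$ epochs, and one epoch to finish the last trips. The constant $L$ is a multiple of $G$ and is chosen below. Put
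\[
\ell=\lceil m/M\rceil,\qquad H=\xi\ell .
\]
Just before frame $n$, each source records its backlog $Q_i(n)$. We call this \emph{snapshot} $n$. Flow $i$ is \emph{high} if $Q_i(n)\ge H$, and its weight is
\[
w_i(n)=\min\{Q_i(n),H\}.
\]
The trips of frame $n$ carry only data counted in snapshot $n$, oldest first.

The control phase has three steps.
\begin{itemize}
\item \emph{Mark.} The flows that were high at snapshot $n-\ell$ are listed by index, and for $j\le P$ the $j$th is given to courier $j$. The courier tells its two relief robots, one at a time. One of them then visits the source and marks it for this frame. No flow is marked if $n<\ell$.
\item \emph{Read.} Each team robot visits all the sources of its $J$ cells and reads their weights and marks. Each courier reads the weights of its own flows.
\item \emph{Sweep.} One robot of each team makes one trip for each flow in its cell of $\mathcal P_1$.
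\end{itemize}

In the data phase three activities run in parallel.
\begin{itemize}
\item \emph{Local backpressure.} The partitions are used in turn, each for $L$ epochs. In every epoch each team starts one trip for each of the $g$ flows of largest weight in its current cell. If the cell has at least $g$ high flows, the team cycles through them, $g$ at a time. Other ties are broken by index. Trips for marked or dummy flows are skipped.
\item \emph{Relief.} The relief shuttle of each marked flow starts one trip for it in every epoch.
\item \emph{Gossip.} Number the data-phase epochs consecutively across frames. In the $r$th, each set of $c$ couriers of a cube that differ only in coordinate $1+(r\bmod m)$ meets. If $B\ge1$, the controller polls one courier of each cube.
\end{itemize}

Any $m$ consecutive rounds of gossip use every coordinate, and so spread the knowledge of each courier to its whole cube. If $B=0$ there is only one cube, and otherwise the controller joins the cubes. Since $\ell M\ge m$, every courier knows the list that the Mark step needs.

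The visits of the Read step form a fixed bipartite graph of bounded degree. An edge coloring schedules them in a bounded number of epochs, with at most one robot at each source. No flow ever has two trips starting together. Thus the algorithm respects the crowd limit on all traffic, and $F-M$ can be taken to be a constant independent of $L$, $K$ and $B$.

Put $\alpha=\rho F+\sigma$, and choose $L$ so large that
\begin{equation}\label{eq:L}
M\ge(1-\xi)F,\qquad 1\le\alpha\le(\rho+\xi)M<M .
\end{equation}
Finally, a source discards any data that has been counted in $2\ell$ snapshots and is still there at the end of the frame. We shall see that this never happens on admissible traffic. The rule lets the algorithm recover from overload, which is needed in Section~\ref{sec:ext}.

\section{Delay Analysis}

Let $A_i(n)$ be the arrivals to flow $i$ during frame $n$. In this section we assume that $A_i(n)\le\alpha$ always. The discard rule then gives
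\begin{equation}\label{eq:apriori}
Q_i(n)\le2\ell F .
\end{equation}
Call frame $n$ \emph{good} if $\sum_iA_i(n)\le\alpha\theta K$. Frames of negative index count as good. Admissible traffic satisfies the assumption and makes every frame good. We take $K/(B+1)$, and hence $\ell$, sufficiently large throughout. In particular, $H\ge F$.

Let $s_i(n)$ be the number of trips for flow $i$ in frame $n$. The sweep gives $1\le s_i\le M+1\le F$, and a marked flow has $s_i\ge M$. An unmarked high flow gets at least $gL/G$ trips under each partition. Hence
\begin{equation}\label{eq:fair}
s_i(n)\ge\beta M\quad\text{for every high flow } i.
\end{equation}
This guarantee is the reason for clipping the weights.

The next lemma adapts the drift argument of Tassiulas and Ephremides~\cite{te} to these weights. Define
\[
\Phi(n)=\sum_i\phi(Q_i(n)),\qquad \phi(q)=\int_0^q\min\{u,H\}\,du,
\]
and let $y_i=\min\{s_i,Q_i\}$ be the amount served. Put $\gamma=M(\beta-\xi)-\alpha\theta$, which is positive by~\eqref{eq:xi} and~\eqref{eq:L}.

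\begin{lemma}\label{lem:drift}
In a good frame $n$,
\begin{equation}\label{eq:drift}
\Phi(n+1)-\Phi(n)\le-\gamma\sum_iw_i+\frac F2\sum_i(A_i+3y_i).
\end{equation}
If the $\ell^2$ frames before a snapshot are good, then at most $P/2$ flows are high at that snapshot.
\end{lemma}
\begin{IEEEproof}
For $u\ge0$, let $S=\{i:w_i>u\}$ and $z=\min\{|S|,\theta K\}$. Then $z\ge\theta|S|$. In each epoch, the team of a cell $C$ selects $\min\{|S\cap C|,g\}$ members of $S$. A marked flow gets at least as many trips as were selected for it. By Lemma~\ref{lem:cells},
\[
\sum_{i\in S}s_i\ge M\big(\min\{|S|,\beta K\}-\xi|S|\big)\ge M(\beta-\xi)\frac z\theta .
\]
In a good frame $\sum_{i\in S}A_i\le\alpha z$. So $\sum_{i\in S}(s_i-A_i)\ge\gamma z/\theta\ge\gamma|S|$. Integrating over $u$ gives
\begin{equation}\label{eq:mw}
\sum_iw_i(s_i-A_i)\ge\gamma\sum_iw_i .
\end{equation}

The function $\phi$ is nondecreasing and $\phi'$ is $1$-Lipschitz. Since $Q_i(n+1)\le Q_i(n)+A_i-y_i$, the term $\phi(Q_i)$ grows by at most
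\[
w_i(A_i-y_i)+\tfrac12(A_i-y_i)^2 .
\]
We have $(A_i-y_i)^2\le F(A_i+y_i)$. If $y_i<s_i$ then $y_i=Q_i\ge w_i$, so in all cases $w_i(s_i-y_i)\le Fy_i$. Combining these with~\eqref{eq:mw} proves~\eqref{eq:drift}.

By~\eqref{eq:apriori}, $\phi(Q_i)\le Q_iw_i\le2\ell Fw_i$. So in a good frame
\[
\Phi(n+1)\le\Big(1-\frac{\gamma}{2\ell F}\Big)\Phi(n)+2F^2K .
\]
Also $\Phi(0)=0$, and $\Phi\le2\ell^2FK$ always. After $\ell^2$ good frames,
\[
\Phi\le\frac{4\ell F^3K}{\gamma}+2\ell^2FKe^{-\gamma\ell/(2F)}=O(\ell K).
\]
Each high flow contributes at least $H^2/2$ to $\Phi$, so there are $O(K/\ell)$ of them. This is at most $P/2$ for large $\ell$.
\end{IEEEproof}

\begin{lemma}\label{lem:delay}
Suppose that frames $n-3\ell^2,\dots,n+2\ell$ are good. Then every bit that arrives in frame $n-1$ is delivered, with delay at most
\begin{equation}\label{eq:delay}
\Big[\Big(1-\frac{\theta-2\xi}{\rho+\xi}\Big)^+ +2\xi\Big]\frac{m}{1-\xi}+O(1).
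\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:drift}, a flow that is high at a snapshot $k\in[n-2\ell^2,n+2\ell]$ is marked in frame $k+\ell$. Since $H\ge F$, all the trips of a high flow are full.

Let $n_1\ge n$ be the first snapshot at which the bit has left its source or has less than $H$ data ahead of it. The discard rule gives $n_1\le n+2\ell$. We claim that
\begin{equation}\label{eq:n1}
n_1-n\le(1-\beta M/\alpha)^+\ell+H+2 .
\end{equation}
Suppose $n_1>n$. Then the flow is high at snapshots $n,\dots,n_1-1$. Let $n_0<n$ be the last earlier snapshot at which it is not high. This exists because $Q_i(0)=0$.

We have $n_0\ge n-2\ell^2$. Otherwise the flow would be both high and marked for $2\ell^2-\ell$ consecutive frames. Its backlog would fall by at least $M-\alpha$ in each of them, contradicting~\eqref{eq:apriori}.

Consider frames $n_0+1,\dots,n_1-2$. By~\eqref{eq:fair}, each serves at least $\beta M$ data of the flow. In all but the first $\ell$ of them the flow is marked, and at least $M>\alpha$ is served. All this data is ahead of the bit, so it was counted in snapshot $n_0$ or arrived in frames $n_0,\dots,n-1$. Therefore
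\[
\alpha(n_1-n_0-2)-(\alpha-\beta M)^+\ell\ \le\ H+\alpha(n-n_0).
\]
Dividing by $\alpha\ge1$ gives~\eqref{eq:n1}.

From snapshot $n_1$ on, the sweeps alone deliver the bit within $\lceil H\rceil$ frames. The bit is thus counted in at most $(1+2\xi)\ell+3<2\ell$ snapshots, and is not discarded. Its delay is at most $(n_1-n+\lceil H\rceil+1)F$. Now use $\beta M/\alpha\ge(\theta-2\xi)/(\rho+\xi)$ and $\ell F\le m/(1-\xi)+F$.
\end{IEEEproof}

Our main result follows.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there are constants $K_0$ and $D_0$, depending only on $\eta,\theta,\rho,\sigma,c$, with the following property. If $K/(B+1)\ge K_0$, the algorithm of Section~\ref{sec:alg}, with a suitable $\xi$, is valid and delivers every bit of every admissible traffic within
\[
\Big(\big(1-\tfrac\theta\rho\big)^+ +\eta\Big)\log_c\frac K{B+1}
\]
epochs. Its mean delay on every admissible traffic of finite volume is at most $D_0$. Consequently, \eqref{eq:law} holds as $K/(B+1)\to\infty$.
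\end{theorem}
\begin{IEEEproof}
All frames are good, so the worst-case bound follows from Lemma~\ref{lem:delay} with $\xi$ small. Together with Theorem~\ref{thm:lower} it gives~\eqref{eq:law}.

Let the total volume be $V$. Summing~\eqref{eq:drift} over all frames gives $\gamma\sum_{n,i}w_i(n)\le2FV$. By~\eqref{eq:apriori} and $H=\xi\ell$, we have $Q_i\le(2F/\xi)w_i$. A bit that is counted in $k\ge1$ snapshots has delay at most $2kF$. The total delay is therefore at most
\[
2F\sum_{n,i}Q_i(n)\le\frac{8F^3}{\xi\gamma}\,V ,
\]
and we may take $D_0=8F^3/(\xi\gamma)$.
\end{IEEEproof}

\begin{remark}
For $B=0$, gossip messages of $O(\log^3K)$ binary digits suffice. Let $r$ be least with $c^r\ge2m$. In the first $r$ rounds after a snapshot, each subcube of $c^r$ couriers pools the names of its high flows. In each of the next $m-r$ rounds, the $c$ subcubes that meet split their lists as evenly as possible by a fixed rule. This is dimension exchange~\cite{cyb}.

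By induction, after $j$ splitting rounds a list exceeds the average of the $c^j$ original lists that feed it by at most $j$. With at most $P/2$ high flows, every final list has at most $c^r/2+m\le c^r$ names. Each name can then be given to its own courier, and the analysis is unchanged. Lists always have $O(m)$ names, and at most $\ell$ snapshots are in progress at once.
\end{remark}

\subsection{An Example}

Take one robot per flow and one robot at a node at a time, so that $\theta=1/2$ and $c=2$. Below half load, a fixed timetable has bounded delay. At $90\%$ load the optimal worst-case delay without a controller is asymptotic to $\frac49\log_2K$ epochs. A controller that polls $\sqrt K$ devices per epoch halves this figure. By Theorem~\ref{thm:lower} and Remark~\ref{rem:easy}, the delay is bounded if and only if $B=\Omega(K)$.

\subsection{Comparison with Earlier Results}

\begin{itemize}
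\item In~\cite{wgk}, a deterministic delay bound of two epochs is noted for $N=2K$, where each flow has its own shuttle. Theorems~\ref{thm:lower} and~\ref{thm:main} locate the threshold at which coordination becomes necessary for bounded worst-case delay, namely $N=2\rho K$. They also show that bounded mean delay needs no control plane at any fixed load below capacity.
\item Gossip has been used to make max-weight scheduling distributed in static networks with stationary traffic~\cite{msz}. Expanders have been used to obtain nearly full capacity with sparse server flexibility, under central scheduling~\cite{tx}. Decentralized relaying rules for robot teams have also been proposed, for example in~\cite{dora}. We know of no earlier matching delay bounds for decentralized ferrying.
\item Growing running times are familiar in one-shot parallel load balancing~\cite{mac,acmr,ghosh}. Here traffic arrives forever, the same robots carry both data and control information, and the leading constant is determined as a function of load and fleet size.
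\end{itemize}

\section{Randomization and Contention}\label{sec:ext}

\subsection{Randomized Policies}

Let $B=0$, and let the devices share random bits that are independent of the traffic. The crowd limit must hold almost surely on every admissible traffic, and data may be discarded. Let $D^*(\delta)$ be the least $D$ for which some such policy has the following guarantee. For every admissible traffic, flow $i$ and epoch $t$, all of $a_i(t)$ is delivered by epoch $t+D$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:random}
Let $B=0$ and $u=\min\{K,\ln(1/\delta)\}$. As $u\to\infty$,
\[
D^*(\delta)=\Big(\big(1-\tfrac\theta\rho\big)^+ +o(1)\Big)\log_cu .
\]
\end{theorem}
\begin{IEEEproof}
For the lower bound, fix $0<\xi<1$. Let $t=\lfloor\log_c(\kappa u)\rfloor$, where $\kappa>0$ is a constant small enough that~\eqref{eq:t} holds. There are finitely many inputs. So for almost every choice of the random bits the crowd limit holds on all inputs with $|x|\le N/2$, and this is all that the proof of Lemma~\ref{lem:degree} uses.

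Let $E_i$ be the event that $x_i=1$ and $sink(i)$ has received at most $(1+\xi)\theta t$ after $t$ epochs. For fixed random bits its indicator has degree at most $c^t+1$. On the all-ones input the sinks receive at most $\theta t$ on average, so $E_i$ holds for at least a fraction $\xi/2$ of the flows.

Now draw the $x_i$ independently with $p=\theta/2$. By Lemma~\ref{lem:poly}(b) and averaging, some $i$ has $\Pr[E_i]\ge(\xi/2)p^{c^t+1}$ over both the input and the random bits. Since $\Pr[|x|>N/2]=e^{-\Omega(K)}$, there is an admissible input on which $E_i$ has probability at least
\[
(\xi/2)\,p^{\kappa u+1}-e^{-\Omega(K)}>te^{-u}\ge t\delta ,
\]
provided $\kappa$ is small and $u$ is large. If $\rho(t-D)>(1+\xi)\theta t$, then $E_i$ implies that one of the first $t$ arrivals to flow $i$ is late, which has probability at most $t\delta$. Hence $D\ge(1-(1+\xi)\theta/\rho)t$. Now let $\xi\to0$.

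For the upper bound, fix $\rho'\in(\rho,1)$ and design the algorithm for load $\rho'$, so that $\alpha=\rho'F+\sigma$. Let $k_0=\lceil C\ln(1/\delta)\rceil$ for a large constant $C$. If $K<k_0$, then $\log_cK=\log_cu+O(1)$, and Theorem~\ref{thm:main} suffices.

Otherwise partition the flows uniformly at random into clusters whose sizes lie in $[k_0,2k_0)$. Give a cluster of size $k$ its own $\lfloor2\theta k\rfloor$ robots, and run the algorithm separately in each cluster.

In a frame, each flow receives at most $\alpha_0=\rho F+\sigma<\alpha$, and all flows together receive at most $\alpha_0\theta K$. Condition on the cluster of flow $i$ having size $k$. Its other members are a uniform sample without replacement, so its expected arrivals in a frame are at most $\alpha_0+\alpha_0\theta k$. By Hoeffding's inequality for such samples~\cite{hoe}, they exceed $\alpha\theta k$ with probability $e^{-\Omega(k)}$.

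Lemma~\ref{lem:delay} needs only $O(\log^2k)$ frames to be good for this cluster. For large $C$, they all are with probability at least $1-\delta$. The delay is then at most~\eqref{eq:delay}, with $\rho'$ in place of $\rho$ and $m\le\log_cu+O(1)$. Let $\xi\to0$ and then $\rho'\to\rho$.
\end{IEEEproof}

In particular, for $\delta=K^{-a}$ with $a>0$ fixed, the optimal delay is $((1-\theta/\rho)^++o(1))\log_c\ln K$.

\subsection{Unrestricted Contention}

Suppose now that any number of robots may head for a place. Those with the smallest indices are admitted, up to the crowd limit, and the others learn only that they were turned away. The algorithm of Section~\ref{sec:alg} still applies, but the degree argument does not. The threshold $\rho=\theta$ nevertheless remains. The proof fixes inputs as in lower bounds for concurrent-write machines~\cite{mac,cha}.

\begin{theorem}\label{thm:contention}
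In this model, if $\rho>\theta$ and $B=o(K)$, the optimal worst-case delay of deterministic policies tends to infinity with $K$.
\end{theorem}
\begin{IEEEproof}
Fix $t$ and $0<\nu<\theta/(4t)$. We show by induction on $j\le t$ that, for large $K$, one can fix at most $2j\nu K$ variables $x_i$ so that two things hold after $j$ epochs. The transcript is constant, and each view depends on at most $k_j$ free variables, where $k_j$ depends on neither $K$ nor the policy. Start with $k_0=1$.

For the inductive step, put $k=k_j$. Each robot has at most $2^k$ possible destinations. Call a place \emph{popular} if it is a possible destination of more than $Z$ robots. There are at most $N2^k/Z$ popular places.

Treat these places in turn, repeating the following up to $c$ times for each. Among the robots not yet chosen for the place that can still go there, take the one of smallest index, and fix its variables so that it does go there. The robots admitted at each popular place, and their views, are now constant. At most $ckN2^k/Z$ variables were fixed, which is at most $\nu K$ for a large constant $Z$.

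The outcome at any other place depends on at most $(Z+1)k$ free variables. So each new view depends on at most $k_{j+1}=k+2^k(Z+1)k$ of them. Finally, fix the at most $Bk_{j+1}\le\nu K$ variables on which the polled views depend. This completes the induction.

After $t$ epochs, set all free variables to $1$. At least $(1-2t\nu)K$ flows are active, so the sink of some active flow $i$ has received at most $\theta t/(1-2t\nu)$. Reset to $0$ every free variable other than $x_i$ and those on which this sink's view depends. The amount received is unchanged, and now $|x|\le2t\nu K+k_t+1\le N/2$. The worst-case delay is therefore at least $t\,(1-\theta/(\rho(1-2t\nu)))$. For small $\nu$ this exceeds $t(1-\theta/\rho)/2$, and $t$ was arbitrary.
\end{IEEEproof}

\section{Conclusions}

We have answered two questions about coarse-grained robotic ferrying with a fleet proportional to the number of flows. Can the robots serve every fixed load below capacity without a central scheduler? They can, with mean delay bounded independently of the size of the network. What does the missing scheduler cost in worst-case delay? Under a fixed crowd limit, the cost is given to first order by~\eqref{eq:law}.

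Several questions remain open. Our upper bounds are asymptotic and their constants are large, so the best dependence of the mean delay on $1-\rho$ is still to be found. Under unrestricted contention we know only that, for $\rho>\theta$ and $B=o(K)$, the deterministic worst-case delay is unbounded and at most logarithmic. Finally, the algorithm relies on a common clock and a timetable loaded in advance, and it would be useful to remove both.

\end{document}
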